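# Optimal Flexible Representative Democracy

Claude

*Autonomous unpublished manuscript*

## The Exact Value of Participation with Binary Issues

**Abstract.** In a Flexible Representative Democracy (FRD), voters elect a committee and may then delegate to its members issue by issue. We determine how good such a system can be when an adversary chooses which voters participate. Issues are binary, platforms are public, and voters act sincerely and rank candidates by Hamming distance. We measure distortion: the average distance from the voters to the outcome, divided by that of the best candidate.

If a fraction $\alpha$ of the voters delegate on every issue, the optimal distortion is exactly $2/(1+\alpha)$ for randomized decisions. For deterministic decisions it is $(3-\alpha)/(1+\alpha)$, up to an additive term independent of the numbers of voters and issues. Both factors are attained within $1+\varepsilon$ by a single committee of $\exp(O(1/\varepsilon^2))$ representatives, elected before anyone delegates. The reason is that rankings and platforms always determine a committee of this size containing a $(1+\varepsilon)$-optimal candidate, and this size is the best possible up to the constant in the exponent. Our decision rules pool delegations across issues. We prove that pooling is necessary for $0<\alpha<1$.

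## 1 Introduction

Direct Democracy (DD) follows the majority on every issue, but only if the voters turn out. Representative Democracy (RD) needs them only on election day, but a ranking of candidates says little about any particular issue. Abramowitz and Mattei (2018) proposed Flexible Representative Democracy as a way to move between the two. A committee is elected, attentive voters redirect their votes to the members who agree with them, and a default speaks for everyone else.

Their case for FRD rests on conditions for a single issue, a tail bound for independent participation, and simulations with uniformly random preferences. They also point out two dangers. A Condorcet-consistent election can produce a committee that is wrong on every issue, and an active minority can overturn a committee that was right. The basic design question remains open. When preferences are arbitrary and participants select themselves, how close can a hybrid system come to the best outcome on offer, and which system comes closest?

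We answer this question for social cost, which weights each disagreement with the voter majority by that majority's margin. The benchmark is the best candidate. If some candidate holds the majority position on every issue, the benchmark is DD with full participation.

### 1.1 Contributions

Suppose that platforms are public, that all voters rank the candidates, and that a fraction $\alpha$ delegate on every issue. The table shows the distortion that can be achieved from each source of information. The last row is our main result.

| Information used | Deterministic | Randomized |
|---|---|---|
| Rankings only (RD) | $3$ | $2$ |
| Participants only (DD) | at least $2/\alpha-1$ | at least $1/\alpha$ |
| Both (FRD) | $\dfrac{3-\alpha}{1+\alpha}$ | $\dfrac{2}{1+\alpha}$ |

The deterministic FRD bound allows an additive term of half the committee size. For $0<\alpha<1$, the hybrid is strictly better than both pure systems. More precisely:

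1. We prove the lower bounds against every mechanism with this information, even one that allows direct votes.
2. We give a deterministic election rule that selects $\exp(O(1/\varepsilon^2))$ candidates, one of whom is always $(1+\varepsilon)$-optimal. The size does not depend on the numbers of voters, candidates, or issues.
3. We give decision rules that match the lower bounds. The randomized rule is a weighted vote with a random quota, and it handles arbitrary patterns of participation.
4. We show that, for $0<\alpha<1$, no rule is optimal if it decides each issue using only the delegations on that issue.

## 2 Preliminaries

### 2.1 Binary Issues Model

Let $S=\{1,\dots,r\}$ be the issues, each with alternatives $+1$ and $-1$. There are $n$ voters $V$ and $m$ candidates $C$. Each voter $v$ has a private position in $\{\pm1\}^r$ and each candidate $c$ has a public platform in $\{\pm1\}^r$. We use the same symbol for an agent and her vector, and superscripts for issues. The Hamming distance is
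$$d(x,y)=\tfrac12\big(r-\langle x,y\rangle\big),$$
and we use this formula on all of $[-1,1]^r$. We write $\mathbb E_v$ for the average over voters, $t_+=\max(t,0)$, and $\operatorname{clip}(t)$ for the point of $[-1,1]$ nearest to $t$.

**Elections.** Every voter reports a strict ranking such that $c\succ_v c'$ implies $d(v,c)\le d(v,c')$. Ties are broken arbitrarily. An *election rule* sees the rankings and platforms and returns a committee $D\subseteq C$. Representatives vote according to their platforms.

**Delegation.** Each voter $v$ attends to an arbitrary set $A_v\subseteq S$. On each issue in $A_v$, she spreads her vote over the representatives who agree with her, if there are any. The system thus learns $A_v$, and it learns $v^i$ for every $i\in A_v$ on which the committee is divided. A voter is *attentive* if $A_v=S$.

**Flexible Representative Democracy.** A *decision rule* sees the platforms, rankings, and delegations and returns an outcome $y\in\{\pm1\}^r$. On each issue it must choose an alternative that some representative supports. Equivalently, it takes a weighted majority of $D$ with issue-specific weights. An FRD consists of an election rule and a decision rule.

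This definition is broader than that of Abramowitz and Mattei in two ways. The election may use platforms, and the weights on one issue may depend on delegations on other issues. Example 1 and Proposition 2 show that both freedoms are needed.

**Unrestricted mechanisms.** An *unrestricted mechanism* sees the platforms, the rankings, the sets $A_v$, and all $v^i$ with $i\in A_v$. It may return any outcome. Every FRD is a special case.

**Definition 1 (Social Cost).** Let $\mu=\mathbb E_v v$. The social cost of $y\in[-1,1]^r$ is
$$\mathrm{SC}(y)=\mathbb E_v\,d(v,y)=\tfrac12\big(r-\langle\mu,y\rangle\big),$$
and $\mathrm{OPT}=\min_{c\in C}\mathrm{SC}(c)$. The *distortion* of a mechanism on a class of instances is the least $\gamma$ such that $\mathbb E\,\mathrm{SC}(y)\le\gamma\cdot\mathrm{OPT}$ throughout the class.

Majority voting with full participation minimizes SC. Any other outcome pays the margin $|\mu^i|$ on each issue where it departs from the majority.

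**Definition 2 (Effective Participation).** For $c,c'\in D$ with different platforms, let $a_v(c,c')$ be the fraction of the issues separating $c$ from $c'$ that lie in $A_v$. The effective participation is
$$\theta=\min_{c,c'}\ \mathbb E_v\max\{\tfrac12,\ a_v(c,c')\}\in[\tfrac12,1].$$
If all platforms in $D$ coincide, set $\theta=1$.

If a fraction $\alpha$ of the voters are attentive, then $\theta\ge(1+\alpha)/2$. If every issue has turnout at least $\tau$, then $\theta\ge\tau$.

### 2.2 Main Result

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is a deterministic election rule that selects at most $k=\exp(O(1/\varepsilon^2))$ representatives and has the following properties. Let $\alpha\in[0,1]$, and consider the instances in which at least $\alpha n$ voters are attentive.*

*(a) A randomized decision rule guarantees $\mathbb E\,\mathrm{SC}(y)\le(1+\varepsilon)\frac{2}{1+\alpha}\,\mathrm{OPT}$.*

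*(b) A deterministic decision rule guarantees $\mathrm{SC}(y)\le(1+\varepsilon)\frac{3-\alpha}{1+\alpha}\,\mathrm{OPT}+\frac k2$.*

*(c) No unrestricted mechanism achieves a factor below $\frac2{1+\alpha}$, and no deterministic one achieves a factor below $\frac{3-\alpha}{1+\alpha}$. This holds even with two candidates and an additive term independent of $r$.*

*If all candidates are seated, (a) and (b) hold with $\varepsilon=0$ and $k=m$.*

## 3 Related Work

Pivato and Soh (2020) study when representatives with fixed weights reproduce the popular majority. Meir et al. (2021) use the same social cost as we do and show that $k$ randomly drawn voters come within a factor $1+O(1/\sqrt k)$ of DD. Their guarantee relies on an unbiased sample who vote on every issue. Our candidates and participants are both adversarial.

Metric distortion was introduced by Anshelevich et al. (2018). For choosing one candidate from rankings in a general metric, the optimal deterministic distortion is $3$ (Gkatzelis et al. 2020). The randomized optimum lies between $2.1126$ (Charikar and Ramakrishnan 2022) and $2.1248$ (Cai et al. 2026). Anshelevich and Zhu (2018) assume known candidate positions, as we do. They obtain the tight deterministic bound $3$ and leave randomized rules for future work. Our bound of $2$ at $\alpha=0$ concerns a different problem from the general one, because it uses the Hamming cube and lets the outcome combine several platforms. Anagnostides et al. (2021) consider voters whose rankings are missing, whereas here every voter ranks and some reveal more. Our lower bounds adapt the standard two-candidate example (Feldman et al. 2016; Anshelevich and Postl 2017).

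Banihashem et al. (2026) and Peters (2026) compare a committee with the best single candidate, but charge each voter only for her own closest member. We need one member who is good for the whole electorate. That is impossible in general metrics, even with known candidate positions. Take two voters with opposite rankings and mutually equidistant candidates. The metrics of Charikar and Ramakrishnan (2022) can then make any chosen candidate cost half as much as every other. Ge et al. (2025) study linear utilities with known candidate vectors and obtain single-winner bounds that depend on the dimension. Our committee size is dimension-free.

Several of our tools are borrowed. Choosing weights by an equilibrium condition follows the use of maximal lotteries by Charikar et al. (2024). The change of measure in Lemma 1 is in the spirit of Eldan's (2020) entropy-efficient decompositions. The last step of that lemma is a standard margin argument; see Bourneuf et al. (2025) for related uses of such arguments in voting.

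## 4 Limits and Power of Elections

### 4.1 Lower Bounds with Partial Participation

We begin with what no mechanism can learn.

**Theorem 2.** *Let $r$ be even, and let the two candidates be $\mathbf 1$ and $-\mathbf 1$.*

*(a) Fix any sets $A_1,\dots,A_h\subseteq S$. Consider $2h$ voters, two of whom attend to $A_j$ for each $j$, and let $\theta=\frac1h\sum_j\max\{\frac12,|A_j|/r\}$. Every unrestricted mechanism has an instance with $\mathrm{OPT}=\theta r/2$ and $\mathbb E\,\mathrm{SC}(y)\ge r/2$.*

*(b) For rational $\alpha\in[0,1]$, every deterministic unrestricted mechanism has an instance with attentive fraction $\alpha$ in which $\mathrm{OPT}=(1+\alpha)r/4$ and $\mathrm{SC}(y)=(3-\alpha)r/4$.*

*Proof.* (a) Call the $j$th pair $u_j,w_j$. Voter $u_j$ ranks $\mathbf 1$ first and $w_j$ ranks $-\mathbf 1$ first. Choose $B_j\supseteq A_j$ of size $\max\{r/2,|A_j|\}$. For $b\in\{\pm1\}$, define instance $I_b$ as follows. On $B_j$, voter $u_j$ prefers $+1$ and $w_j$ prefers $-1$. Elsewhere both prefer $b$.

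Both instances are consistent with the rankings, and they look identical to the mechanism. In $I_b$ the best candidate is $b\mathbf 1$, with cost $\theta r/2$. The mean voters of the two instances are opposite, so the two costs of any outcome sum to $r$. One of the expected costs is therefore at least $r/2$.

(b) Let a fraction $\alpha$ of the pairs be attentive, with $u_j=\mathbf 1$ and $w_j=-\mathbf 1$. The other pairs attend to nothing and rank as above. This determines $y$. By symmetry, assume that $y$ has $q\ge r/2$ entries equal to $-1$.

Place each inattentive $u_j$ at $\mathbf 1$. Let each inattentive $w_j$ prefer $-1$ on exactly $r/2$ issues, including all $r-q$ issues where $y^i=+1$. An inattentive pair pays $q+(r-q)+r/2=3r/2$ under $y$ and $r/2$ under $\mathbf 1$. An attentive pair pays $r$ under every outcome. Averaging gives the claim. ∎

This construction also explains why we weight issues by their margins. Suppose a fraction $\alpha<1$ of the pairs are attentive, and the sets $B_j$ of the others come in complementary pairs. Then the majority in $I_b$ prefers $b$ on every issue. So no mechanism can guarantee expected unweighted agreement above $1/2$, even though an ideal candidate is running.

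The DD row of the table follows from a single issue. Split the attentive voters evenly and let all other voters agree with each other. A rule that ignores the rankings then faces costs $\alpha/2$ and $1-\alpha/2$ without knowing which is which.

### 4.2 Electing a Small Committee

Delegation cannot repair an issue on which all representatives are wrong, so the choice of committee matters even at full participation. An election that ignores platforms cannot choose well.

**Example 1.** Two voters $u,w$ rank $c_1,\dots,c_m$ in increasing and decreasing order of index, respectively. Suppose that a rule using only these rankings omits $c_j$. Set
$$u=(+,-,-),\qquad w=(-,+,-),\qquad c_j=(-,-,-).$$
Place the earlier candidates at $(+,-,+)$ and the later ones at $(-,+,+)$. The rankings are consistent with these positions, and $\mathrm{OPT}=1$. The committee is unanimously wrong on the third issue, so every available outcome costs $2$.

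With platforms, the situation is very different.

**Theorem 3.** *For every $\varepsilon\in(0,1]$, a deterministic election rule selects a committee $D$ of size $\exp(O(1/\varepsilon^2))$ such that*
$$\min_{c\in D}\mathrm{SC}(c)\le(1+\varepsilon)\,\mathrm{OPT}$$
*for all voter positions consistent with the rankings. For fixed $\varepsilon$, it runs in polynomial time.*

*Proof Sketch.* Take any distribution over the possible electorates. We reweight it, by a bounded factor, until the optimal candidate is concentrated in every direction. A fixed ranking cannot put the optimal candidate near its top in most of these electorates. Together, these facts force one candidate to be nearly optimal with probability bounded away from zero. Minimax and sampling then give a committee that works for every electorate.

We first prove an additive statement for linear utilities.

**Lemma 1.** *Let $C$ be a finite family of vectors in a Euclidean unit ball, and let each voter have a ranking of $C$. Call a family of vectors $f=(f_v)_{v\in V}$ admissible if $\mathbb E_v\|f_v\|^2\le1$ and $c\succ_v c'$ implies $\langle f_v,c\rangle\ge\langle f_v,c'\rangle$. Put $\bar f=\mathbb E_vf_v$ and*
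$$\ell_f(c)=\max_{c'\in C}\langle\bar f,c'\rangle-\langle\bar f,c\rangle .$$
*For every $\eta\in(0,1]$ there is a set $D\subseteq C$ of size at most $64\eta^{-2}e^{8/\eta^2}+1$ such that $\min_{c\in D}\ell_f(c)<\eta$ for every admissible $f$.*

*Proof.* Let $\sigma=\eta/\sqrt8$ and $\delta=\frac12e^{-4/\eta^2}$, and let $\psi_f(c)=(1-\ell_f(c)/\eta)_+$. For each admissible $f$, choose $c_f$ with $\ell_f(c_f)=0$. Let $P$ be any finitely supported distribution on admissible families.

*Step 1: Reweighting.* Define $\Lambda(\xi)=\ln\mathbb E_Pe^{\langle\xi,c_f\rangle}$. Since $\Lambda(\xi)\le\|\xi\|$, the function $\Lambda(\xi)-\sigma^2\|\xi\|^2/2$ has a global maximizer $\xi_0$. Set
$$Q(f)=P(f)\,e^{\langle\xi_0,c_f\rangle-\Lambda(\xi_0)}.$$
Comparison with $\xi=0$ gives $\Lambda(\xi_0)\ge\sigma^2\|\xi_0\|^2/2$. Hence
$$Q(f)\le e^{\|\xi_0\|-\sigma^2\|\xi_0\|^2/2}P(f)\le e^{1/(2\sigma^2)}P(f)=e^{4/\eta^2}P(f).\tag{1}$$
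The first-order condition gives $\bar c:=\mathbb E_Qc_f=\sigma^2\xi_0$. Global maximality gives, for every $\xi$,
$$\ln\mathbb E_Qe^{\langle\xi,c_f-\bar c\rangle}=\Lambda(\xi_0+\xi)-\Lambda(\xi_0)-\sigma^2\langle\xi,\xi_0\rangle\le\sigma^2\|\xi\|^2/2 .$$
By Chernoff's method, for every vector $w\ne0$ and every $t\ge0$,
$$Q\big(\langle w,c_f-\bar c\rangle\ge t\big)\le\exp\!\big(-t^2/(2\sigma^2\|w\|^2)\big).\tag{2}$$

*Step 2: Using the rankings.* For $f$ in the support of $Q$, let
$$q_v(f)=Q\{f':c_{f'}\succeq_v c_f\}>0 .$$
Every $f'$ in this event satisfies $\langle f_v,c_{f'}-\bar c\rangle\ge\langle f_v,c_f-\bar c\rangle$. Applying (2) with $w=f_v$ yields
$$\langle f_v,c_f-\bar c\rangle\le\sigma\|f_v\|\sqrt{2\ln(1/q_v(f))}.$$
This is trivial when the left side is not positive.

The order $\succ_v$ does not depend on $f$, so $Q(q_v\le t)\le t$ for all $t\ge0$. It follows that $\mathbb E_Q\ln(1/q_v)\le1$. Average the last display over $v$ and $f\sim Q$ and apply Cauchy–Schwarz. For independent $f,f'\sim Q$, we obtain
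$$\mathbb E\,\ell_f(c_{f'})=\mathbb E_Q\langle\bar f,c_f-\bar c\rangle\le\sqrt2\,\sigma=\eta/2 .$$
Some $c\in C$ therefore has $\mathbb E_Q\psi_f(c)\ge\frac12$. By (1), it has $\mathbb E_P\psi_f(c)\ge\delta$.

*Step 3: One committee for all families.* Since $P$ was arbitrary, every point in the closed convex hull of $\{\psi_f\}\subseteq[0,1]^C$ has a coordinate that is at least $\delta$. By the minimax theorem, there is a distribution $p$ on $C$ with $\mathbb E_p\psi_f\ge\delta$ for every admissible $f$.

Draw $c_1,\dots,c_N$ independently from $p$, and let $s_1,\dots,s_N$ be independent uniform signs. We use two standard facts (Shalev-Shwartz and Ben-David 2014, Lemmas 26.2 and 26.9). The expected one-sided uniform deviation of a bounded function class is at most twice its Rademacher average. Composing the class with an $L$-Lipschitz function multiplies that average by at most $L$. Since $\|\bar f\|\le1$, these give
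$$\begin{aligned}
\mathbb E\sup_f\Big(\mathbb E_p\psi_f-\frac1N\sum_t\psi_f(c_t)\Big)
&\le\frac2{\eta N}\,\mathbb E\sup_f\sum_ts_t\ell_f(c_t)\\
&\le\frac2{\eta N}\Big(\mathbb E\Big|\sum_ts_t\Big|+\mathbb E\Big\|\sum_ts_tc_t\Big\|\Big)\le\frac4{\eta\sqrt N}.
\end{aligned}$$
This is less than $\delta$ once $N>64\eta^{-2}e^{8/\eta^2}$. Some sample then has $\sum_t\psi_f(c_t)>0$ for every admissible $f$, and we take it as $D$. ∎

*Proof of Theorem 3.* We prove the guarantee even for voter positions in $[-1,1]^r$. For such a voter and a candidate, $d(v,c)=\frac12\|v-c\|_1$, so the triangle inequalities below remain valid.

Let $\mathrm{top}(v)$ be the first choice of $v$. Following Anshelevich and Zhu (2018), choose $c_0\in C$ to minimize $\mathbb E_v\,d(\mathrm{top}(v),c_0)$, and call the minimum $\rho$. Both $c_0$ and $\rho$ are known to the election rule. If $c^*$ is optimal, then $d(v,\mathrm{top}(v))\le d(v,c^*)$ and $d(\mathrm{top}(v),c^*)\le2d(v,c^*)$. Hence
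$$\rho\le2\,\mathrm{OPT},\qquad \mathrm{SC}(c_0)\le\mathrm{OPT}+\rho\le3\,\mathrm{OPT},\qquad d(c_0,c^*)\le4\,\mathrm{OPT}.\tag{3}$$
Put $c_0$ in $D$. This settles every instance with $\rho\le\varepsilon\,\mathrm{OPT}$. In the remaining instances $\rho>0$ and $\mathrm{OPT}\in[\rho/2,\rho/\varepsilon]$. Cover this range by $\lceil\log_2(2/\varepsilon)\rceil$ intervals of the form $[L,2L]$.

Fix one interval, and let $C_L=\{c:d(c,c_0)\le8L\}$. For $x\in[-1,1]^r$ define $\tilde x^i=(1-x^ic_0^i)/2\in[0,1]$. Then $\|\tilde x\|^2\le\|\tilde x\|_1=d(x,c_0)$. For $c\in C_L$ and $v\in V$, set
$$\hat c=\frac{\big(\tilde c,\ \|\tilde c\|_1/\sqrt{8L}\big)}{\sqrt{16L}},\qquad f_v=\frac{\big(2\tilde v,\ -\sqrt{8L}\big)}{\sqrt{32L}} .$$
We have $\|\hat c\|\le1$. The identity $d(v,c)=\|\tilde v\|_1+\|\tilde c\|_1-2\langle\tilde v,\tilde c\rangle$ gives
$$\langle f_v,\hat c\rangle=\frac{d(v,c_0)-d(v,c)}{\sqrt{512}\,L}.$$
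Suppose $\mathrm{OPT}\in[L,2L]$. By (3), $c^*\in C_L$ and $\mathbb E_v\|f_v\|^2\le(4\,\mathrm{SC}(c_0)+8L)/(32L)\le1$. So $f$ is admissible.

Add to $D$ the set that Lemma 1 provides for the vectors $\hat c$ with $\eta=\varepsilon/23$. It depends only on $L$, the platforms, and the rankings. Whenever $\mathrm{OPT}\in[L,2L]$, it contains a candidate of cost at most $\mathrm{OPT}+\varepsilon L\le(1+\varepsilon)\mathrm{OPT}$. Doing this for every interval gives the stated size.

For fixed $\varepsilon$, we can enumerate all committees of that size. To test one, solve a linear program for each $c^*\in C$ that maximizes $\min_{c\in D}\mathrm{SC}(c)-(1+\varepsilon)\mathrm{SC}(c^*)$ over consistent fractional positions. Accept if no value is positive. ∎

The exponential size cannot be avoided. The following is proved in the Appendix.

**Proposition 1.** *Consider deterministic election rules that seat at most $k$ candidates.*

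*(a) The guarantee of Theorem 3 requires $k\ge\exp(\Omega(1/\varepsilon^2))$ as $\varepsilon\to0$.*

*(b) With any decision rule, and with all voters attentive, the distortion is at least $1+\frac1{2(\lfloor\log_2k\rfloor+1)}$.*

## 5 Using Flexibility

We now fix a committee $D$ and compete with its best member. For a distribution $p$ on $D$, let $x=\sum_cp_c\,c$ be the weighted tally. Both decision rules choose $p$ by the following argument of Nash (1951).

**Lemma 2.** *Let $g_c$, for $c\in D$, be continuous functions on the distributions over $D$. If $\sum_cp_cg_c(p)\le0$ for every $p$, then some $p$ has $g_c(p)\le0$ for every $c$.*

*Proof.* Let $\Gamma(p)=\sum_cg_c(p)_+$. By Brouwer's theorem, the map $p_c\mapsto(p_c+g_c(p)_+)/(1+\Gamma(p))$ has a fixed point. There, $p_c\Gamma=(g_c)_+$ for every $c$. If $\Gamma>0$, then $\sum_cp_cg_c=\sum_c(g_c)_+^2/\Gamma>0$, a contradiction. ∎

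### 5.1 Probabilistic Decisions

The *random quota rule* with weights $p$ draws $U$ uniformly from $[-\theta,\theta]$ and sets $y^i=+1$ exactly when $x^i>U$. Its expected outcome $z$ has $z^i=\operatorname{clip}(x^i/\theta)$. With no delegations and a divided committee, $\theta=\frac12$, so a proposal needs a share of the weight drawn uniformly between one quarter and three quarters.

**Theorem 4.** *For every committee and every pattern of participation, a linear program computes weights $p$ for which the random quota rule satisfies*
$$\mathbb E\,\mathrm{SC}(y)\le\frac1\theta\min_{c\in D}\mathrm{SC}(c).$$

*Proof Sketch.* Rankings and delegations confine each pairwise difference in cost to an interval. This uncertainty costs us something on the issues where the weighted committee is divided. On the same issues, stretching the tally from $x$ to $z$ gains at least as much.

*Proof.* Fix $c,c'\in D$ with different platforms. For each voter,
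$$d(v,c')-d(v,c)=\sum_{i:\,c^i\ne c'^i}v^ic^i .$$
Her delegations reveal the terms with $i\in A_v$. They thus confine the sum to a known interval of length $2(1-a_v(c,c'))\,d(c,c')$. Her ranking confines it to $[0,d(c,c')]$ or to $[-d(c,c'),0]$. Let $J_v(c,c')$ be the intersection of the two intervals, and let
$$M(c,c')=\mathbb E_v\max J_v(c,c').$$
For equal platforms, put $M(c,c')=0$. Then $M$ is computable from the available information, and $\mathrm{SC}(c')-\mathrm{SC}(c)\le M(c,c')$.

We have $J_v(c',c)=-J_v(c,c')$, and this interval has length at most $2(1-\max\{\frac12,a_v(c,c')\})\,d(c,c')$. Therefore
$$M(c,c')+M(c',c)\le2(1-\theta)\,d(c,c').\tag{4}$$
Define
$$\phi(x)=\frac12\sum_i\min\{1-\theta,\ 1-|x^i|\},\qquad g_c(p)=\sum_{c'}p_{c'}M(c,c')-\phi(x).$$
Two independent draws from $p$ disagree on issue $i$ with probability $(1-(x^i)^2)/2$. By (4),
$$\sum_{c,c'}p_cp_{c'}M(c,c')\le\frac{1-\theta}2\sum_i\big(1-(x^i)^2\big)\le\phi(x).$$
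The last step uses $(1-\theta)(1+|x^i|)\le1$, which holds because $\theta\ge\frac12$. Lemma 2 now provides $p$ with $g_c(p)\le0$ for all $c$. These constraints are convex and piecewise linear, and they form a linear program with one auxiliary variable per issue.

Since $|\mu^i|\le1$ and $|x^i-\theta z^i|=(|x^i|-\theta)_+$, we have
$$\begin{aligned}
\theta\,\mathrm{SC}(z)-\mathrm{SC}(x)&=\tfrac12\big(\langle\mu,x-\theta z\rangle-(1-\theta)r\big)\\
&\le\tfrac12\sum_i\big((|x^i|-\theta)_+-(1-\theta)\big)=-\phi(x).
\end{aligned}$$
Also $\mathrm{SC}(x)-\mathrm{SC}(c)\le\sum_{c'}p_{c'}M(c,c')$. Adding the two inequalities gives $\theta\,\mathrm{SC}(z)\le\mathrm{SC}(c)+g_c(p)\le\mathrm{SC}(c)$ for every $c\in D$. Finally, $\mathbb E\,\mathrm{SC}(y)=\mathrm{SC}(z)$. ∎

By Theorem 2(a), the factor $1/\theta$ is optimal for every pattern of participation in which the voters come in pairs attending to the same issues.

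### 5.2 Deterministic Decisions

Without a lottery, the hidden preferences may be correlated with the outcome. We control them by using the ranking constraints with carefully chosen multipliers.

**Theorem 5.** *Let $|D|=k$, and suppose a fraction $\alpha$ of the voters are attentive. A deterministic decision rule guarantees*
$$\mathrm{SC}(y)\le\frac{3-\alpha}{1+\alpha}\min_{c\in D}\mathrm{SC}(c)+\frac k2 .$$

*Proof.* Put $\Delta=(3-\alpha)/(1+\alpha)\in[1,3]$ and $\lambda=\Delta-1/\Delta\ge0$. Note that
$$(1-\alpha)(\Delta+1)/2=\Delta-1.\tag{5}$$
An issue on which $D$ is unanimous contributes equally to $\mathrm{SC}(y)$ and to the cost of every member, and it does not affect the rankings of $D$. Delete all such issues. The positions of the attentive voters are now known.

Fix a distribution $p$ on $D$. For an inattentive voter $v$ and $c\in D$, define
$$t_{v,c}=\Delta c-\lambda\sum_{c'\succ_vc}p_{c'}(c-c').$$
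Her ranking implies $\Delta\langle v,c\rangle\le\langle v,t_{v,c}\rangle$. For $b\in\{\pm1\}$, let
$$G_i(c,b)=1-\Delta+\frac1n\sum_{v\text{ attentive}}v^i(\Delta c^i-b)+\frac1n\sum_{v\text{ inattentive}}|t^i_{v,c}-b| .$$
These numbers are known to the rule. Since $2\big(d(v,y)-\Delta d(v,c)\big)=\sum_i\big(1-\Delta+v^i(\Delta c^i-y^i)\big)$, every outcome $y$ satisfies
$$2\big(\mathrm{SC}(y)-\Delta\,\mathrm{SC}(c)\big)\le\sum_iG_i(c,y^i).\tag{6}$$
Extend $G_i(c,\cdot)$ affinely to $[-1,1]$. Its slope is at most $1$ in absolute value.

**Lemma 3.** *For every $p$ and $i$, we have $\sum_cp_c\,G_i(c,\operatorname{clip}(\Delta x^i))\le0$.*

*Proof.* Write $x$ for $x^i$, and put $s=(1+x)/2$ and $z=\operatorname{clip}(\Delta x)$. Let $F(t)=\mathbb E|t-b|$, where $b$ is a random sign with mean $z$. The function $F$ is convex. It equals $1-tz$ for $|t|\le1$ and $|t-z|$ for $|t|\ge1$. An attentive voter's term averages to $v^i(\Delta x-z)\le(\Delta|x|-1)_+$.

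Now fix an inattentive voter. If $c^i=+1$, then $t^i_{v,c}$ is $\Delta$ minus $2\lambda$ times the weight of the opposing representatives that she ranks above $c$. It thus lies in $[\lambda x+1/\Delta,\ \Delta]$. Similarly, if $c^i=-1$, it lies in $[-\Delta,\ \lambda x-1/\Delta]$.

Draw a supporter of $+1$ and a supporter of $-1$ independently, in proportion to their weights. Let $\pi$ be the probability that she prefers the former. (If $s\in\{0,1\}$, take any $\pi\in[0,1]$.) Bounding $F$ by its chords on the two intervals gives
$$\begin{aligned}
\sum_cp_cF(t^i_{v,c})\le{}&\pi\big[sF(\Delta)+(1-s)F(\lambda x-1/\Delta)\big]\\
&+(1-\pi)\big[sF(\lambda x+1/\Delta)+(1-s)F(-\Delta)\big].
\end{aligned}$$
Call the first bracket $H(x)$, remembering that $s$ and $F$ depend on $x$. By symmetry, the second bracket is $H(-x)$. It suffices to show, for all $x\in[-1,1]$, that
$$\alpha(\Delta|x|-1)_++(1-\alpha)H(x)\le\Delta-1.\tag{7}$$

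Suppose first that $|x|\le1/\Delta$. Then $z=\Delta x$ and $F(\Delta)=\Delta(1-x)$. At $t=\lambda x-1/\Delta$ we have
$$1-tz=1+x-(\Delta^2-1)x^2,\qquad |t-z|=(1+x)/\Delta .$$
So $F(t)\le1+x$. Hence $H(x)\le(1-x^2)(\Delta+1)/2$, and (7) follows from (5).

Now let $\beta=|x|>1/\Delta$. Put $\kappa=0$ if $\Delta\ge2$ and $\kappa=1$ otherwise. We claim that
$$H(x)\le\Delta-1+\kappa(1-\beta).$$

- If $x=\beta$, then $H(x)=\frac{1+\beta}2(\Delta-1)+\frac{1-\beta}2|\lambda\beta-1/\Delta-1|$. The quantity inside the absolute value lies in $[-2/\Delta,\ \Delta-1]$. We have $2/\Delta\le\Delta-1$ when $\Delta\ge2$, and $2/\Delta\le2$ always. The claim follows.
- If $x=-\beta$, then $\lambda\beta+1/\Delta-1=\Delta-1-\lambda(1-\beta)$ is at least $1/\Delta-1/\Delta^2\ge0$. Hence $H(x)=\Delta-1+(1-\beta)\big(1-\lambda(1+\beta)/2\big)$. For $\Delta\ge2$ we have $\lambda\ge3/2$ and $\lambda\beta\ge3/4$, so the last factor is negative. It is always at most $1$.

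The left side of (7) is therefore at most
$$\Delta-1-(1-\beta)\big(\alpha\Delta-(1-\alpha)\kappa\big).$$
This proves (7) when $\kappa=0$. When $\kappa=1$, we have $\alpha>1/3$, and $\alpha\Delta-(1-\alpha)=(3\alpha-1)/(1+\alpha)>0$. ∎

Apply Lemma 2 to $g_c(p)=\sum_iG_i(c,\operatorname{clip}(\Delta x^i))$, and fix the resulting $p$. The polytope
$$\Big\{z\in[-1,1]^r:\ \sum_iG_i(c,z^i)\le0\text{ for all }c\in D\Big\}$$
is then nonempty. Apart from the bounds on its coordinates it has $k$ constraints, so a vertex has at most $k$ coordinates strictly between $-1$ and $1$. Round these to a nearest sign to obtain $y$. Each sum increases by at most $k$, and (6) completes the proof. ∎

*Proof of Theorem 1.* Elect the committee of Theorem 3, or seat all candidates for the final statement. Theorem 4 with $\theta\ge(1+\alpha)/2$ gives (a). Theorem 5 gives (b), since its factor decreases with $\alpha$. For (c), use Theorem 2 with attentive pairs and pairs that attend to nothing. Let $r\to\infty$, and approximate $\alpha$ from above by rationals. ∎

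### 5.3 Issue-by-Issue Decisions

Call a mechanism *issue-by-issue* if the distribution of $y^i$ depends only on the platforms, the rankings, and the delegations on issue $i$. This includes every FRD in the original sense.

**Proposition 2.** *With attentive fraction $\alpha$, every issue-by-issue mechanism has distortion at least $2-\alpha$, and at least $3-2\alpha$ if it is deterministic. For $0<\alpha<1$, these exceed the optimal factors in Theorem 1.*

*Proof.* Use the candidates, rankings, and attentive set of Theorem 2(b). For each issue, consider the probability that $y^i=+1$ when the attentive $u_j$ delegate for $+1$ and the attentive $w_j$ for $-1$. By symmetry, assume that this probability is at most $\frac12$ on a set $T$ of $r/2$ issues.

Place every $u_j$ at $\mathbf 1$. Let the attentive $w_j$ prefer $-1$ exactly on $T$, and let the inattentive $w_j$ prefer $-1$ exactly outside $T$. The rankings are consistent, and $\mathrm{OPT}=\mathrm{SC}(\mathbf 1)=r/4$.

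Each issue in $T$ costs at least $\frac12$ in expectation, and costs $1-\alpha/2$ if the mechanism is deterministic. Each other issue costs at least $(1-\alpha)/2$. Summing gives the two bounds. They exceed the optimal factors by $\alpha(1-\alpha)/(1+\alpha)$ and by twice that amount, respectively. ∎

## 6 Discussion

**Voter Participation.** Definition 2 has a simple reading: in the worst case, a ranked ballot is worth as much as attending to half of the issues. It also matters how attention is distributed. A few fully attentive voters improve the optimal guarantee. The same amount of attention, spread so that nobody attends to more than half of the issues, need not improve it at all.

**Accountability.** A delegation says something about one issue, and it also provides evidence about which representatives serve the public well. Proposition 2 shows that an optimal system must carry this evidence from one issue to another. Our rules do so by deciding a whole agenda together, after delegation closes.

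**Direct Voting.** Either rule can be amended so that a side receiving delegations from more than half of all voters always wins. This never increases social cost. At full participation, the amended rule agrees with DD on every issue where some representative supports a strict voter majority. By Theorem 2, direct votes would not improve the optimal distortion.

**Future Work.** Our election rule is an existence result rather than a practical proposal. At full participation, the committee size that an FRD needs for distortion $1+\varepsilon$ lies between $\exp(\Omega(1/\varepsilon))$ and $\exp(O(1/\varepsilon^2))$. Much smaller committees may suffice for a fixed $\alpha<1$. We do not know whether the additive term in Theorem 5 can be removed, or what the exact optimum is among issue-by-issue mechanisms. Finally, we have assumed sincere voters and faithful representatives, and incentives remain to be studied.

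## References

Abramowitz B, Mattei N (2018) Flexible representative democracy: An introduction with binary issues. arXiv:1811.02921

Anagnostides I, Fotakis D, Patsilinakos P (2021) Metric-distortion bounds under limited information. arXiv:2107.02489

Anshelevich E, Bhardwaj O, Elkind E, Postl J, Skowron P (2018) Approximating optimal social choice under metric preferences. Artificial Intelligence 264:27–51

Anshelevich E, Postl J (2017) Randomized social choice functions under metric preferences. Journal of Artificial Intelligence Research 58:797–827

Anshelevich E, Zhu W (2018) Ordinal approximation for social choice, matching, and facility location problems given candidate positions. arXiv:1805.03103

Banihashem K, Chakraborty D, Chashm Jahan S, Gholami I, Hajiaghayi M, Mahdavi M, Springer M (2026) Bi-criteria metric distortion. In: Proc. ICLR

Bourneuf R, Charbit P, Thomassé S (2025) A dense neighborhood lemma: Applications of partial concept classes to domination and chromatic number. In: Proc. FOCS

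Cai Z, Frank F, Hastings J, Ramakrishnan P, Wang K, Ye Q (2026) Stable voting rules on the edge of optimal metric distortion. arXiv:2609.08259

Charikar M, Ramakrishnan P (2022) Metric distortion bounds for randomized social choice. In: Proc. SODA, pp 2986–3004

Charikar M, Ramakrishnan P, Wang K, Wu H (2024) Breaking the metric voting distortion barrier. Journal of the ACM 71(6)

Eldan R (2020) Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probability Theory and Related Fields 176:737–755

Feldman M, Fiat A, Golomb I (2016) On voting and facility location. In: Proc. EC

Ge L, Kehne G, Vorobeychik Y (2025) Optimized distortion in linear social choice. arXiv:2510.20020

Gkatzelis V, Halpern D, Shah N (2020) Resolving the optimal metric distortion conjecture. In: Proc. FOCS, pp 1427–1438

Meir R, Sandomirskiy F, Tennenholtz M (2021) Representative committees of peers. Journal of Artificial Intelligence Research 71:401–429

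Nash J (1951) Non-cooperative games. Annals of Mathematics 54:286–295

Peters J (2026) Two observations on metric distortion and Condorcet winning sets. arXiv:2606.14144

Pivato M, Soh A (2020) Weighted representative democracy. Journal of Mathematical Economics 88:52–63

Shalev-Shwartz S, Ben-David S (2014) Understanding Machine Learning. Cambridge University Press

## 7 Appendix

### 7.1 Committees with a Near-Optimal Member

*Proof of Proposition 1(a).* Let $q$ be the largest odd integer with $32q\le\varepsilon^{-2}$. Index the issues by $\xi\in\{\pm1\}^q$. For each $a\in\{\pm1\}^q$, candidate $c_a$ votes $\operatorname{sign}\langle a,\xi\rangle$ on issue $\xi$. For each $j\le q$ and $b\in\{\pm1\}$, voter $(j,b)$ ranks the candidates with $a_j=b$ above the rest, in any fixed order within the two groups.

For a uniform issue $\xi$, we have $\mathbb E[c_a^\xi]=0$ and $\mathbb E[\xi_jc_a^\xi]=\gamma a_j$, where
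$$\gamma=2^{1-q}\binom{q-1}{(q-1)/2}\ge\frac1{\sqrt{2q}}\ge4\varepsilon .$$
Given $a^*\in\{\pm1\}^q$, let voter $(j,a^*_j)$ prefer $a_j^*\xi_j$ on issue $\xi$. Place voter $(j,-a_j^*)$ at $\mathbf 1$, where she is equidistant from all candidates. These positions are consistent with the rankings, and
$$\mathrm{SC}(c_a)=\frac r2\Big(1-\frac{\gamma\langle a,a^*\rangle}{2q}\Big).$$
If $\langle a,a^*\rangle\le q/2$, then
$$\frac{\mathrm{SC}(c_a)}{\mathrm{OPT}}\ge\frac{1-\gamma/4}{1-\gamma/2}>1+\varepsilon .$$
By Hoeffding's inequality, a fixed $a$ has $\langle a,a^*\rangle>q/2$ for at most an $e^{-q/8}$ fraction of the vectors $a^*$. The committee cannot depend on $a^*$, so it needs at least $e^{q/8}$ members. ∎

### 7.2 Committees with Full Participation

*Proof of Proposition 1(b).* We use the standard dyadic decomposition of the greater-than relation. Let $h=\lfloor\log_2k\rfloor+1$. Identify $m=2^h>k$ candidates with the leaves of a complete binary tree, numbered from left to right.

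There is a *shared* issue $(l,\xi)$ for each depth $l\in\{1,\dots,h\}$ and each assignment $\xi$ of signs to the non-root nodes. On this issue, $c_j$ votes the sign of its ancestor at depth $l$. Let $N$ be the number of shared issues. In addition, each $c_j$ has a block $B_j$ of $N/(4h)$ issues on which it alone votes $+1$.

Two voters $u,w$ rank the candidates in increasing and decreasing order of index, respectively. The election omits some $c_j$. Let both voters agree with $c_j$ on all the blocks. On issue $(l,\xi)$, consider the sibling of the depth-$l$ ancestor of $c_j$. Voter $u$ prefers its sign if it is a left sibling, and the opposite sign otherwise. Voter $w$ opposes $u$ on every shared issue.

A candidate $c_{j'}$ with $j'\ne j$ lies below exactly one of these siblings, and $c_j$ lies below none. The inner product of $u$ with $c_{j'}$ on the shared issues is therefore $\operatorname{sign}(j-j')\,N/h$. Including the blocks, we obtain
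$$d(u,c_{j'})=\frac N2+\frac Nh\,\mathbb 1[j'>j],\qquad d(w,c_{j'})=\frac N2+\frac Nh\,\mathbb 1[j'<j].$$
The rankings are consistent, and $\mathrm{OPT}=N/2$. Every outcome costs $N/2$ on the shared issues. On $B_j$, the committee unanimously opposes both voters, which costs a further $N/(4h)$. The distortion is thus at least $1+1/(2h)$. ∎
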